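# Asymptotic Independence of Entire Output Signals in On-Line Blind Source Separation

Claude

*Autonomous unpublished manuscript*

**Abstract**—A separator that is still learning leaves crosstalk of order $t^{-1/2}$ in its outputs, and the squares of these errors have a divergent sum. We show that the outputs can nevertheless become independent as entire time series. The sources are i.i.d. in time, with zero means, positive densities, all moments and mildly regular scores, and at most one is Gaussian. The mixing matrix, or an initial remixing, is random with a density. We construct a causal linear separator that does not know the densities, is Fisher efficient, and whose whole infinite future output converges in total variation to that of an exact separator.

Conversely, take any consistent causal linear separator with no further randomization. The information density between its output signals is asymptotically at least half its accumulated squared Fisher distance from the efficient estimator, with equality for a class of regular rules. For smooth standardized natural gradient learning with rate $1/t$, this gives the exact coefficient of $\log T$ on the event of convergence. The coefficient vanishes only for the efficient estimating function. In contrast, an equivariant, $\sqrt T$-consistent batch separator can reproduce the law of the sources only with twice the optimal error covariance.

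**Index Terms**—Blind source separation, estimating function, Fisher efficiency, mutual information, on-line learning, superefficiency.

## I. INTRODUCTION

In blind source separation, unknown linear mixtures of independent signals are observed, and a matrix is sought that makes them independent again [11]. Natural gradient and equivariant rules learn this matrix on-line [2], [9]. Semiparametric theory gives the best attainable accuracy [3], which can be reached without knowing the source densities [10]. Faster rates occur for heavy-tailed sources [19]. See [13] for a recent account. These results concern the error of the matrix.

Amari [1] asked instead how independent the outputs are. He found that their covariance is of order $1/t^2$, rather than $1/t$, when the nonlinearities have mean zero (his Condition A), and called this superefficiency. That covariance is taken at one instant and averaged over the training data. A signal, however, is a time series. Crosstalk of size $t^{-1/2}$ that lasts for about $t$ steps is just large enough to be detected, and it is renewed each time $t$ doubles. One would therefore expect a long record always to reveal dependence.

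The present paper shows that Fisher efficiency decides the matter. If the squared distances of a consistent separator from the efficient estimator have a divergent sum, its outputs can be distinguished with certainty from independent signals, whether or not Condition A holds. On the other hand, we construct a blind separator whose late outputs cannot be distinguished from exactly separated sources, even by an observer who watches forever. This costs no accuracy on-line, whereas in equivariant batch separation it requires doubling the error covariance.

The closest earlier ideas come from outside source separation. Recursive residuals in Gaussian regression are exactly independent [7], and exact nonlinear transforms exist for some known parametric families [17]. Khmaladze's transform [16] removes the effect of estimation from the weak limit of an empirical process. The logarithmic regret of efficient plug-in prediction, which reappears in Lemma 2, is familiar from Dawid [12] and Rissanen [18]. Our dichotomy is of the type discovered by Kakutani [15]. What is new here is convergence in total variation over an infinite horizon, with unknown non-Gaussian densities and linear outputs, together with a matching law for the dependence between channels.

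## II. THE PROBLEM AND THE MAIN RESULTS

We observe $x(t)=As(t)$, $t=1,2,\dots$. The vectors $s(t)\in\mathbb R^n$, $n\ge2$, are i.i.d. with density $r(s)=\prod_a r_a(s_a)$. Each source has mean 0 and variance 1. The following is assumed throughout.

**Condition S:** Each $r_a$ is positive and has moments of all orders, and at most one is Gaussian. The function $-\log r_a$ is an indefinite integral of a Borel function $\varphi_a$ of at most polynomial growth. For some $0<\gamma\le1$,

$$E\sup_{|v|<\epsilon}|\varphi_a(s_a+v)-\varphi_a(s_a)|^2=O(\epsilon^{2\gamma}),\qquad \epsilon\to0. \tag{2.1}$$

This covers Laplace and logistic laws, generalized Gaussian laws with exponent at least 1, and finite Gaussian mixtures.

A *separator* is any sequence of nonsingular matrices $W_t$, each a measurable function of $x(1),\dots,x(t-1)$. Its outputs are

$$y(t)=W_tx(t)=C_ts(t),\qquad C_t=W_tA. \tag{2.2}$$

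By induction, past inputs and past outputs determine each other.

We take $A$ to be random, with an arbitrary density, and independent of the sources. Every fixed nonsingular $A$ reduces to this case if the sensor signals are first multiplied by one random matrix that has a density and is not otherwise used. For a natural gradient rule, this is just a random initial value.

Let $\mathcal O$ be the space of matrices with zero diagonal, of dimension $N=n(n-1)$, and let "off" be the projection onto it. We use the Frobenius inner product and norm. A matrix has at most one decomposition

$$C_t=D_t(I+\Delta_t),\qquad \Delta_t\in\mathcal O,\quad |\Delta_t|<1/2, \tag{2.3}$$

with $D_t$ a nonsingular scaled permutation. We call $\Delta_t$ the *crosstalk*, and put $\Delta_t=0$ if there is no decomposition.

Put $\kappa_a=E\varphi_a(s_a)^2$. The efficient score $\psi\in\mathcal O$ and its covariance operator $G$ are [3]

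$$\psi_{ab}(s)=\varphi_a(s_a)s_b,\qquad (GX)_{ab}=\kappa_aX_{ab}+X_{ba}. \tag{2.4}$$

Since $\kappa_a\ge1$, with equality only for the Gaussian law, $G$ is positive definite. Write $|X|_G^2=\langle X,GX\rangle$ and $\psi_t=\psi(s(t))$. To first order, a Fisher efficient estimator has crosstalk

$$\Delta_t^*=-\frac1{t-1}\sum_{u<t}G^{-1}\psi_u,\qquad \Delta_1^*=0.$$

The *accumulated inefficiency* of a separator is

$$J_T=\frac12\sum_{t\le T}|e_t|_G^2,\qquad e_t=\Delta_t-\Delta_t^*. \tag{2.5}$$

Dependence between the output signals is measured by the information density

$$i_T=\log\frac{p(y(1),\dots,y(T))}{\prod_a p_a(y_a(1),\dots,y_a(T))}, \tag{2.6}$$

where $p$ and $p_a$ are the joint and single-channel densities. Its expectation is the mutual information of the $n$ records.

Separation is called *complete* on an event $\Omega$ if $C_t$ converges there to a scaled permutation $D$ and, conditionally on $\Omega$, the total variation distance between the laws of

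$$(D,y(t),y(t+1),\dots)\quad\text{and}\quad(D,D\tilde s(t),D\tilde s(t+1),\dots) \tag{2.7}$$

tends to 0. Here $\tilde s$ is a copy of the source process, independent of $D$.

Orders of magnitude are almost sure, with random constants, except that $O_P$ and $o_P$ refer to probability. The symbol $\tilde O(t^c)$ means $O(t^{c+\epsilon})$ for every $\epsilon>0$. Expectation given $A,s(1),\dots,s(t-1)$ is written $E_t$.

Fluctuating output gains may themselves carry dependence, so we remove them, following the nonholonomic idea of [4]. Put $R_t=W_{t+1}W_t^{-1}$ and

$$\Gamma_t=\prod_{u<t}\operatorname{diag}(|R_{u,11}|,\dots,|R_{u,nn}|),$$

with zero diagonal entries replaced by 1. The *nonholonomic form* $\Gamma_t^{-1}W_t$ is a separator with the same crosstalk.

A separator is *regular on* $\Omega$ if it is the nonholonomic form of a separator whose matrices $C'_t$ converge on $\Omega$ to a scaled permutation and satisfy there

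$$\begin{gathered}\Delta_t=\tilde O(t^{-1/2}),\qquad \sqrt t\,\Delta_t=O_P(1),\\ \delta C'_t=\tilde O(t^{-1}),\qquad E_t\delta C'_t=\tilde O(t^{-3/2}),\qquad E_t|\delta C'_t|^2=\tilde O(t^{-2}),\end{gathered} \tag{2.8}$$

where $\delta C'_t=C'_{t+1}-C'_t$. These are the usual orders for learning with rate $1/t$.

**Main Result:** Under Condition S, with $A$ having a density, the following hold.

1. One separator, which does not depend on $r$, is Fisher efficient and separates completely with probability one.
2. For every separator and every $\epsilon>0$, $i_T\ge(1-\epsilon)J_T-O_P(1)$ on the event that $C_t$ converges to a scaled permutation. Where also $J_\infty=\infty$, the law of the outputs is singular with respect to every law with independent channels.
3. Where a separator is regular, $i_T\le(1+\epsilon)J_T+O_P(1)$. Where also $J_\infty<\infty$, separation is complete.

The first statement has a direct use. Take any test that has level $\alpha$ for exactly separated signals of arbitrary order and scale. Applied to the outputs from time $t$ onward, it has level at most $\alpha+o(1)$, with no correction for the estimation of $A$. The $o(1)$ depends neither on the test nor on how long it runs.

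## III. LIKELIHOOD OF THE OUTPUT SIGNALS

We repeatedly use the following martingale law [14, Ch. 2], which holds in any filtration.

**(M)** If $\xi_t$ is adapted and $v_T=\sum_{t\le T}E_t|\xi_t|^2$ is finite, then $\sum_{t\le T}(\xi_t-E_t\xi_t)$ converges on $\{v_\infty<\infty\}$ and is $o(v_T)$ on the complement.

Note that $s(t)=\tilde O(1)$ by the Borel–Cantelli lemma, and $\Delta_t^*=O(t^{-1/2}\log t)$ by the law of the iterated logarithm.

**Lemma 1:** Where a separator is regular, $D_t=De^{\lambda_t}$ for large $t$, with $D$ a scaled permutation and $\lambda_t=\tilde O(t^{-1})$ diagonal. The increments $\beta_t=\lambda_{t+1}-\lambda_t$ are $\tilde O(t^{-3/2})$. The series $\sum h_t\beta_t$ converges for every predictable scalar sequence $h_t=O(t^{1-\epsilon})$, $\epsilon>0$.

*Proof:* Write $C'_t=D'_t(I+\Delta_t)$ and $C'_{t+1}=D'_t(I+B_t)(I+\Delta_t)$. The matrix $B_t$ obeys the bounds on $\delta C'_t$ in (2.8), and $R_t=D'_t(I+B_t)D_t'^{-1}$. Hence, for large $t$, $D_t=\Gamma_t^{-1}D'_t$ satisfies $D_{t+1}=D_te^{\beta_t}$, where

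$$\beta_{t,aa}=\log\Big(1+\frac{(B_t\Delta_t)_{aa}}{1+B_{t,aa}}\Big)=(B_t\Delta_t)_{aa}+\tilde O(t^{-5/2}).$$

The leading term has conditional mean $\tilde O(t^{-2})$ and conditional second moment $\tilde O(t^{-3})$. Thus (M) gives the convergence of $\sum h_t\beta_t$. Taking $h_t=t^{1-\epsilon}$ and summing by parts gives $\sum_{u\ge t}\beta_u=O(t^{-1+\epsilon})$. ∎

Define

$$l(C,s)=\log\frac{r(s)}{|\det C|\,r(Cs)},\qquad L_T=\sum_{t\le T}l(D_T^{-1}C_t,s(t)). \tag{3.1}$$

Two estimates are proved in Appendix A. First, for $\Delta\in\mathcal O$ with $|\Delta|\le1/2$, the remainder $\rho=l(I+\Delta,s)-\langle\Delta,\psi(s)\rangle$ satisfies

$$E\rho=\tfrac12|\Delta|_G^2+O(|\Delta|^{2+\gamma}),\qquad E\rho^2=O(|\Delta|^{2+2\gamma}). \tag{3.2}$$

Second, put $\chi_t=\operatorname{diag}(\varphi_a(s_a(t))s_a(t)-1)$, which has mean zero. There are $b_t\ge0$ with $\sum t^{-1+\gamma/4}b_t<\infty$ such that, for large $t$,

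$$|l(e^\lambda,u)-\langle\lambda,\chi_t\rangle|\le|\lambda|b_t \tag{3.3}$$

for all diagonal $\lambda$ with $|\lambda|\le t^{-1/2}$ and all $u$ with $|u-s(t)|\le t^{-2/5}$.

**Lemma 2:** Where a separator is regular,

$$L_T=\frac N2\log T+J_T+M_T+O_P(1),\qquad M_T=\sum_{t\le T}\langle e_t,\psi_t+G\Delta_t^*\rangle. \tag{3.4}$$

*Proof:* Since $D_T$ converges, any finite set of initial terms stays bounded. The other terms equal

$$l(I+\Delta_t,s(t))+l\big(e^{\lambda_t-\lambda_T},(I+\Delta_t)s(t)\big).$$

By (3.3) and Lemma 1, the second parts sum to $\sum\langle\lambda_t-\lambda_T,\chi_t\rangle+O(1)$. Summation by parts turns this into

$$-\sum_{t<T}\langle\beta_t,\Xi_t+\chi_t\rangle+O(1),\qquad \Xi_t=\sum_{u<t}\chi_u.$$

This is bounded by Lemma 1, since $\Xi_t=\tilde O(t^{1/2})$ is predictable and $\sum|\beta_t||\chi_t|<\infty$.

Applying (3.2) and (M) to the first parts gives

$$L_T=\sum_{t\le T}\big\{\langle\Delta_t,\psi_t\rangle+\tfrac12|\Delta_t|_G^2\big\}+O(1).$$

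Substituting $\Delta_t=\Delta_t^*+e_t$ produces $J_T+M_T$ and the same sum with $\Delta_t^*$ in place of $\Delta_t$. To evaluate the latter, put $\xi_t=G^{-1/2}\psi_t$ and $m_t=t^{-1}\sum_{u\le t}\xi_u$, with $m_0=0$. Then

$$\langle\Delta_t^*,\psi_t\rangle+\tfrac12|\Delta_t^*|_G^2=\frac{|\xi_t-m_{t-1}|^2}{2t}-\frac{t|m_t|^2-(t-1)|m_{t-1}|^2}{2}.$$

The first terms sum to $(N/2)\log T+O(1)$. The second terms telescope to $-T|m_T|^2/2=O_P(1)$. ∎

Let $\sigma$ be the law of a scaled permutation with a uniformly chosen pattern and independent standard normal nonzero entries. Let $\mu$ be the law of $(D,D\tilde s(1),D\tilde s(2),\dots)$ with $D\sim\sigma$.

The next lemma shows that the divergent term $(N/2)\log T$ is invisible in the outputs. It is canceled by the shrinking volume occupied by the hidden crosstalk.

**Lemma 3:** Let a separator be regular on $\Omega$.

a) On $\Omega$, $i_T\le J_T+M_T+O_P(1)$.

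b) If $J_T+M_T=O_P(1)$ on $\Omega$, the law of $(D,y(1),y(2),\dots)$ restricted to $\Omega$ is absolutely continuous with respect to $\mu$, and separation is complete on $\Omega$.

*Proof:* Let $\nu$ be the density of $A$ with respect to the invariant measure $|\det C|^{-n}dC$. The joint density of $A$ and the first $T$ outputs is

$$\nu(A)\prod_{t\le T}\frac{r(C_t^{-1}y(t))}{|\det C_t|}. \tag{3.5}$$

For fixed outputs, $W_T$ is fixed and $C_T=W_TA$ is a translate of $A$. Hence (3.5) is also the joint density of $C_T$ and the outputs.

In the coordinates (2.3), the invariant measure is $w(D)|\det(I+\Delta)|^{-n}\sigma(dD)\,d\Delta$, with $w$ positive and continuous. Let $\mu_T$ be the law under which $(D,y(1),\dots,y(T))$ follows $\mu$ and $\sqrt T\Delta$ is an independent standard normal element of $\mathcal O$. Where $C_T$ has a decomposition, the law of $(D_T,\Delta_T,y(1),\dots,y(T))$ has $\mu_T$-density

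$$\Lambda_T=\frac{\nu(A)w(D_T)}{|\det(I+\Delta_T)|^{n}}\Big(\frac{2\pi}T\Big)^{N/2}\exp\Big(\frac T2|\Delta_T|^2+L_T\Big).$$

Put $\Lambda_T=\infty$ elsewhere. Lemma 2 gives $\log\Lambda_T=J_T+M_T+O_P(1)$ on $\Omega$.

a) Let $q$ be the density of the first $T$ outputs under $\mu$. Then $E[p/(q\Lambda_T)]\le\int(p/q)\,d\mu_T=1$, so

$$\log(p/q)\le\log\Lambda_T+O_P(1).$$

Let $q_1$ be the density of one record made from a uniformly chosen source and a standard normal gain. Then $q\le n^n\prod_aq_1(y_a)$, and $E[q_1(y_a)/p_a(y_a)]\le1$. Markov's inequality proves a).

b) Given $\epsilon>0$, choose $k$ such that $g_T=1_{\Omega\cap\{\Lambda_T\le k\}}$ has mean at least $P(\Omega)-\epsilon$ for large $T$. Let $g$ be a weak $L^2$ limit point of $g_T$.

For bounded continuous $f\ge0$ depending on $D$ and finitely many outputs, $E[g_Tf(D_T,y)]\le k\int f\,d\mu$ for large $T$. Since $D_T\to D$, it follows that $E[gf(D,y)]\le k\int f\,d\mu$. This extends to all Borel $f\ge0$. For a $\mu$-null set $B$, therefore,

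$$P(\Omega,\ (D,y)\in B)\le E[1_\Omega-g]\le\epsilon.$$

This proves absolute continuity.

Let $h$ be the $\mu$-density of the conditional law given $\Omega$, and put $h_m=E_\mu[h\mid D,y(1),\dots,y(m)]$. Under $h_m\mu$, the matrix $D$ has the correct law and the outputs after time $m$ have exactly the ideal form in (2.7). Since $h_m\to h$ in $L^1(\mu)$, separation is complete. ∎

## IV. COMPLETE SEPARATION WITH UNKNOWN DENSITIES

Let $f=(f_a)$ consist of functions that are bounded, together with two derivatives, by $\|f\|$. Define the estimating function $\psi^f_{ab}(s)=f_a(s_a)s_b$, $a\ne b$. Taylor's formula and integration by parts give, for $|X|\le1$,

$$E\psi^f((I+X)s)=K^f\operatorname{off}X+O(\|f\||X|^2), \tag{4.1}$$

where $K^f=E[\psi^f\otimes\psi]$. Explicitly,

$$(K^fX)_{ab}=E[f_a\varphi_a]X_{ab}+E[f_as_a]X_{ba}.$$

As $f_a\to\varphi_a$ in $L^2(r_a)$, $K^f$ tends to $G$.

**Lemma 4:** From $x(1),\dots,x(2^k)$ one can compute, without knowing $r$, a matrix $\bar W_k$, functions $\hat\varphi_k=(\hat\varphi_{k,a})$ and numbers $\hat\kappa_{k,a}$ with the following properties. There is a signed permutation $\Pi$, determined by $A$, such that

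$$\bar W_kA=\Pi+O(k2^{-k/2}).$$

After relabeling the sources as $\Pi s$,

$$\|\hat\varphi_k\|\le e^{O(k^{2/3})},\qquad \|\hat\varphi_{k,a}-\varphi_a\|_{L^2(r_a)}+|\hat\kappa_{k,a}-\kappa_a|=O(k^{-4}).$$

The proof is in Appendix B.

Let $\hat G_k$ be (2.4) with $\hat\kappa_{k,a}$ in place of $\kappa_a$. For $2^k<t\le2^{k+1}$, put

$$F_t=\hat G_k^{-1}\psi^{\hat\varphi_k}(\bar W_kx(t)),\qquad U_t=(I-F_t)\bar W_k,\qquad \hat W_{t+1}=\hat W_t+\frac{U_t-\hat W_t}{t}. \tag{4.2}$$

Take $\hat W_1=U_1=U_2=I$, and $F_t=0$ if $\hat G_k$ is singular. When $\hat W_t$ is singular, it is replaced by $I$ outside the recursion. Thus (4.2) averages corrections of a pilot estimate by a learned version of the standardized estimating function of [1].

**Theorem 1:** Under Condition S, $\hat W_tA=\Pi(I+X_t)$, where

$$X_t=O(t^{-1/2}\log t),\qquad \operatorname{off}X_t=\Delta_t^*+O(t^{-1/2}\log^{-3}t). \tag{4.3}$$

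The nonholonomic form of $\hat W_t$ separates completely with probability one. Its crosstalk satisfies $\sqrt t\,\Delta_t\Rightarrow\mathcal N(0,G^{-1})$.

*Proof:* To prove (4.3), condition on $A$ and relabel the sources so that $\Pi=I$. Put $\bar X=\bar W_kA-I=O(t^{-1/2}\log t)$. Then

$$U_tA=I+(\bar X-\operatorname{off}\bar X)-G^{-1}\psi_t+\rho_t,$$

$$\rho_t=\operatorname{off}\bar X-F_t+G^{-1}\psi_t-F_t\bar X.$$

By (4.1) and Lemma 4,

$$E_t\rho_t=(I-\hat G_k^{-1}K^{\hat\varphi_k})\operatorname{off}\bar X+\tilde O(t^{-1})=O(t^{-1/2}\log^{-3}t),$$

and $E_t|\rho_t|^2=O(\log^{-8}t)$.

By (M), the series $\sum(\rho_t-E_t\rho_t)t^{-1/2}\log^3t$ converges. Kronecker's lemma then gives $\sum_{u\le t}\rho_u=O(t^{1/2}\log^{-3}t)$. Since $\hat W_{t+1}=t^{-1}\sum_{u\le t}U_u$, (4.3) follows.

Dividing each row of $I+X_t$ by its diagonal entry shows that $e_t=O(t^{-1/2}\log^{-3}t)$. The central limit theorem gives the limit law.

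The increment of $\hat W_tA$ is $(U_tA-\hat W_tA)/t$, which satisfies (2.8) by the same estimates. Replacing singular matrices does not affect these bounds, because the conditional probability of a replacement is eventually smaller than any power of $1/t$. Hence the nonholonomic form is regular.

Finally, $J_\infty<\infty$, the series $\sum\langle e_t,\psi_t\rangle$ converges by (M), and $\sum|e_t||\Delta_t^*|<\infty$. Thus $M_T$ is bounded, and Lemma 3b applies. ∎

## V. GENERAL LAW OF DEPENDENCE

The separator of Theorem 1 also serves to analyze all others. It first shows that the efficient crosstalk cannot be predicted from the observations.

**Lemma 5:** Let $h_t\in\mathcal O$ be a function of $x(1),\dots,x(t-1)$, and put $H_T=\sum_{t\le T}|h_t|^2$. Then

$$\sum_{t\le T}\langle h_t,\Delta_t^*\rangle=o(H_T)+O(1).$$

*Proof:* In this proof, $y$, $D$ and $\Delta_t$ belong to the separator of Theorem 1. Choose $f$ with $K^f$ invertible, and put

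$$Q_T=\sum_{t\le T}\big\langle h_t,(K^f)^{-1}\psi^f(D^{-1}y(t))\big\rangle.$$

Regard $h_t$ as a function of the past outputs. Under $\mu$, the summands are martingale differences, so $Q_T=o(H_T)+O(1)$ by (M). By Lemma 3b, this also holds almost surely under the actual law.

Under the actual law, Lemma 1 gives

$$\psi^f(D^{-1}y(t))=\psi^f((I+\Delta_t)s(t))+\tilde O(t^{-1}).$$

By (4.1) and (4.3), the conditional mean of the first term is $K^f\Delta_t^*$ plus a square-summable sequence. Square-summable errors contribute $O(\sqrt{H_T})$ to $Q_T$. Thus (M) gives

$$Q_T=\sum_{t\le T}\langle h_t,\Delta_t^*\rangle+o(H_T)+O(1).$$

Comparing the two evaluations proves the lemma. ∎

Next, inefficiency is observable. Consider any separator, on the event that $C_t$ converges to a scaled permutation $D$. Since $\Pi$ has finitely many values, it suffices to work on an event $\{\Pi=\Pi_0\}$. As in (2.3), write

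$$W_t\hat W_t^{-1}\Pi_0=\hat D_t(I+\hat e_t).$$

Both factors are functions of the past outputs. For large $t$,

$$C_t=\hat D_t(I+\hat e_t)(I+X_t). \tag{5.1}$$

Hence $\hat D_t\to D$ and $\hat e_t\to0$. Expanding (5.1) and using (4.3) gives

$$e_t-\hat e_t=O\big(|X_t||\hat e_t|+t^{-1/2}\log^{-3}t\big). \tag{5.2}$$

In particular,

$$\tfrac12\sum_{t\le T}|\hat e_t|_G^2=J_T+o(J_T)+O(1). \tag{5.3}$$

**Theorem 2:** For any separator and any $\epsilon>0$,

$$i_T\ge(1-\epsilon)J_T-O_P(1)$$

on the event that $C_t$ converges to a scaled permutation. On the part of this event where $J_\infty=\infty$, the law of the outputs is singular with respect to every law under which the $n$ output sequences are independent.

*Proof:* We bet against independence, in the manner of Ville [21]. Choose $f$ so that

$$E\langle h,\psi^f-\psi\rangle^2\le(\epsilon/2)|h|_G^2\qquad\text{for all }h\in\mathcal O. \tag{5.4}$$

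It suffices to work where $\sup_t|C_t|\le L$ and $|D^{-1}|<L$, for an arbitrary constant $L$.

Put $h_t=\hat e_t$ if $\hat D_t$ exists, $|\hat D_t^{-1}|\le L$ and $n\|f\||\hat e_t|^{1/2}\le1/2$. Otherwise put $h_t=0$. On our event, $h_t=\hat e_t$ eventually. Let $H_T=\sum_{t\le T}|h_t|^2$, and define

$$g_t=\sum_{a\ne b}h_{t,ab}f_a(v_a)[v_b],\qquad v=\hat D_t^{-1}y(t).$$

Here $[\,\cdot\,]$ clips at $\pm|h_t|^{-1/2}$, and $g_t=0$ if $h_t=0$. Then $|g_t|\le1/2$.

*Under independence.* Realize the density $\prod_ap_a$ by running $n$ independent copies of the whole system and reading channel $a$ from copy $a$. Compute $h_t$ and $g_t$ from the assembled outputs.

Suppose that $|C_t|\le L$ in every copy and $h_t\ne0$. Given the mixing matrices and pasts of all copies, the $v_a$ are then independent, with mean zero and fifth absolute moments bounded by a constant. The conditional mean of $[v_b]$ is therefore $O(|h_t|^2)$. That of $g_t$ is at most $c|h_t|^3$, for a nonrandom $c$.

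Consequently,

$$Z_T=\prod_{t\le T}(1+g_t)e^{-c|h_t|^3},$$

multiplied by the indicator that $\max_{t\le T}|C_t|\le L$ in every copy, has mean at most 1. Put

$$w_a=P\big(\max_{t\le T}|C_t|\le L\ \big|\ y_a(1),\dots,y_a(T)\big).$$

We have shown that $\int Z_T\prod_aw_ap_a\le1$. Under the actual law this gives $E[Z_Te^{-i_T}\prod_aw_a]\le1$. Also $P(\max_{t\le T}|C_t|\le L,\ w_a\le\delta)\le\delta$ for every $\delta>0$. Thus, on our event,

$$i_T\ge\log Z_T-O_P(1). \tag{5.5}$$

*Under the actual law.* Eventually $v=(I+h_t)(I+X_t)s(t)$, by (5.1). Clipping changes $E_tg_t$ by $O(|h_t|^3)$. Hence (4.1) and (4.3) give

$$E_tg_t=\langle h_t,K^f(h_t+\Delta_t^*)\rangle+O(|h_t|^3+|h_t|t^{-1/2}\log^{-3}t).$$

Moreover,

$$E_tg_t^2=E_t\langle h_t,\psi^f(s(t))\rangle^2+o(|h_t|^2),\qquad E_t|g_t|^3=O(|h_t|^3).$$

For fixed $h$, (5.4) implies

$$\langle h,K^fh\rangle-\tfrac12E\langle h,\psi^f\rangle^2=\tfrac12|h|_G^2-\tfrac12E\langle h,\psi^f-\psi\rangle^2\ge\tfrac12(1-\epsilon/2)|h|_G^2.$$

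Use $\log(1+g)\ge g-g^2/2-|g|^3$ to bound $E_t\log(1+g_t)$ from below. Apply Lemma 5 to the terms containing $\Delta_t^*$. Apply (M) to $\log(1+g_t)$, whose conditional second moment is $O(|h_t|^2)$. This yields

$$\log Z_T\ge\tfrac12(1-\epsilon/2)\sum_{t\le T}|h_t|_G^2-o(H_T)-O(1).$$

With (5.3) and (5.5), this proves the inequality.

Where $J_\infty=\infty$, it follows that $i_T\to\infty$ in probability. The set $\{i_T>k\}$ has measure at most $e^{-k}$ under the product $\bigotimes P_a$ of the channel laws. This proves singularity with respect to that product.

For any other product law, split its $a$th factor into parts that are absolutely continuous and singular with respect to $P_a$. The product of the first parts is absolutely continuous with respect to $\bigotimes P_a$. Every other term is carried by a set that the outputs almost surely avoid. ∎

**Theorem 3:** If a separator is regular on $\Omega$, then for every $\epsilon>0$,

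$$|i_T-J_T|\le\epsilon J_T+O_P(1)\qquad\text{on }\Omega.$$

Separation is complete on $\Omega\cap\{J_\infty<\infty\}$ whenever this event has positive probability.

*Proof:* By (2.8) and (5.2), $\sum|e_t-\hat e_t||\Delta_t^*|<\infty$. Lemma 5 with $h_t=G\hat e_t$, together with (5.3), therefore gives

$$\sum_{t\le T}\langle e_t,G\Delta_t^*\rangle=o(J_T)+O(1).$$

By (M), the same bound holds for $\sum_{t\le T}\langle e_t,\psi_t\rangle$. Hence $M_T=o(J_T)+O(1)$. Lemma 3 and Theorem 2 finish the proof. ∎

## VI. DEPENDENCE IN NATURAL GRADIENT LEARNING

We now apply the law to the standardized rule of [1],

$$W_{t+1}=\Big(I-\frac{F(y(t))}{t+t_0}\Big)W_t,\qquad t_0\ge0. \tag{6.1}$$

We make three assumptions.

- $F$ is twice continuously differentiable, and it and these derivatives have at most polynomial growth.
- $F_{aa}$ depends only on $y_a$, and the update matrices are nonsingular for almost every $y$.
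- $F$ is standardized: $EF((I+X)s)=X+O(|X|^2)$.

An equilibrium at another scaled permutation $D_0$ is reduced to $I$ by using $D_0^{-1}F(D_0\,\cdot)D_0$. Let $V$ be the covariance operator of $\operatorname{off}F(s)$.

**Theorem 4:** Under these assumptions, on the event $C_t\to I$,

$$\frac{i_T}{\log T}\to\frac12\{\operatorname{tr}(GV)-n(n-1)\}\quad\text{in probability}. \tag{6.2}$$

The limit is zero if and only if $\operatorname{off}F=G^{-1}\psi$ almost everywhere. In that case, on the same event, $|e_t|^2=\tilde O(t^{-2})$, $i_T=O_P(1)$, and the nonholonomic form separates completely. Otherwise, the output law on this event is singular with respect to every law with independent channels.

*Proof:* Put $Y_t=C_t-I$. Then

$$(t+t_0)Y_{t+1}-(t+t_0-1)Y_t=-F(s(t))+\rho_t,$$

where $|E_t\rho_t|+E_t|\rho_t|^2=O(|Y_t|^2)$ on our event. Summing, and using (M) and Kronecker's lemma, gives

$$t|Y_{t+1}|\le O(t^{1/2+\epsilon})+O\Big(\sum_{u\le t}|Y_u|^2\Big).$$

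Let $m_t=\max_{u\le t}u^{1/2-\epsilon}|Y_u|$. Since $Y_t\to0$, we obtain $(t+1)^{1/2-\epsilon}|Y_{t+1}|\le O(1)+o(1)m_t$. Thus $m_t$ is bounded, and $Y_t=\tilde O(t^{-1/2})$.

A second application of (M) now gives $\sum_{u\le t}\rho_u=\tilde O(1)$. Hence (2.8) holds, and

$$e_t=-\frac1{t-1}\sum_{u<t}\zeta(s(u))+\tilde O(t^{-1}),\qquad \zeta=\operatorname{off}F-G^{-1}\psi.$$

Integration by parts in the standardization condition gives $E[\operatorname{off}F\otimes\psi]=I$. Therefore $E|\zeta|_G^2=\operatorname{tr}(GV)-N$.

The variables $S_t=|t^{-1/2}\sum_{u\le t}\zeta(s(u))|_G^2$ have this mean and bounded variances. For $t\le v$, $\operatorname{Cov}(S_t,S_v)=(t/v)\operatorname{Var}S_t$. Thus $\sum_{t\le T}S_t/t$ has variance $O(\log T)$, and $J_T/\log T$ converges in probability to the right side of (6.2).

Since $F_{aa}$ depends only on $y_a$, passing to the nonholonomic form transforms each channel separately and invertibly. It changes neither $i_T$ nor singularity. Theorems 2 and 3 now give all the assertions. ∎

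For example, take two Laplace sources and the cubic nonlinearity, which satisfies Condition A of [1]. On symmetric and antisymmetric matrices, $G$ has eigenvalues 3 and 1, and $V$ has eigenvalues $14/9$ and 6. Hence $i_T\sim(13/3)\log T$ on the event of convergence.

Discarding an initial segment does not help. By (3.5), $C_t$ has a density, so the restarted rule is again of the form (6.1), with a larger $t_0$.

## VII. ON-LINE VERSUS BATCH SEPARATION

A batch separator computes one matrix $W_T$ from $x(1),\dots,x(T)$, possibly with independent randomization, and applies it to the same data. It is *equivariant* if multiplying the data by a nonsingular $B$ replaces $W_T$ by $W_TB^{-1}$. Here $A$ may be fixed.

**Theorem 5:** Let an equivariant batch separator satisfy $W_TA=D_T(I+Y_T)$, with $D_T$ a scaled permutation and $\sqrt T\,Y_T=O_P(1)$. Put $z(t)=D_T^{-1}W_Tx(t)$. Let $d_T$ be the total variation distance between the laws of $(z(t))_{t\le T}$ and $(s(t))_{t\le T}$.

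a) If $d_T\to0$, then $\sqrt T\operatorname{off}Y_T\Rightarrow\mathcal N(0,2G^{-1})$.

b) If $\sqrt T\operatorname{off}Y_T\Rightarrow\mathcal N(0,G^{-1})$, then $d_T\to1$.

*Proof:* Let $\xi_T$ be $\sqrt T$ times the crosstalk of $W_TA$, so that $\xi_T=\sqrt T\operatorname{off}Y_T+o_P(1)$. Put $S_T=T^{-1/2}\sum_{t\le T}\psi_t$. Pass to a subsequence along which $(\xi_T,S_T)\Rightarrow(\xi,S)$.

We use the standard argument for the convolution theorem [20]. For $H\in\mathcal O$, replace every $s(t)$ by $(I+H/\sqrt T)^{-1}s(t)$. By equivariance, $\xi_T$ becomes $\xi_T+H+o_P(1)$. By (3.2), the log likelihood ratio is $-\langle H,S_T\rangle-|H|_G^2/2+o_P(1)$. Le Cam's third lemma gives

$$E\exp\{i\langle u,\xi-H\rangle-\langle H,S\rangle-\tfrac12\langle H,GH\rangle\}=Ee^{i\langle u,\xi\rangle}.$$

Continue this identity analytically to $H=-i(G^{-1}u+v)$. The joint characteristic function of $\omega=\xi+G^{-1}S$ and $S$ then factorizes, so they are independent.

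For $f$ as in Section IV, Taylor's formula and the law of large numbers give

$$T^{-1/2}\sum_{t\le T}\psi^f(z(t))=T^{-1/2}\sum_{t\le T}\psi^f(s(t))+K^f\xi_T+o_P(1). \tag{7.1}$$

Letting $T\to\infty$ and then $f\to\varphi$ in $L^2$, the right side converges in law to $S+G\xi=G\omega$.

If $d_T\to0$, the left side converges in the same way to $\mathcal N(0,G)$. Thus $\omega\sim\mathcal N(0,G^{-1})$, and $\xi=\omega-G^{-1}S\sim\mathcal N(0,2G^{-1})$. This proves a).

Under the hypothesis of b), independence forces $\omega=0$. For $f$ close to $\varphi$, the statistic (7.1) then lies in a prescribed small ball with probability near 1. For the true sources, that ball has probability near 0. ∎

## VIII. CONCLUSIONS

Under Condition S and with a random start, the dependence between the output signals of a regular separator equals its accumulated inefficiency, to first order and up to a term bounded in probability. Superefficiency of the covariances does not remove this dependence. A blind on-line separator can make the inefficiency summable, and its entire future output then becomes indistinguishable from independent sources. An efficient equivariant batch separator cannot do the same on its own sample.

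No rate is proved for the convergence in (2.7), and the statements on $i_T$ hold in probability rather than in expectation. The converse does not cover separators with additional hidden randomization. Theorem 5 gives a necessary condition only.

## APPENDIX A
## PROOF OF (3.2) AND (3.3)

By Condition S, there is a constant $c$ such that, for all $v$,

$$\|\varphi_a(\cdot+v)-\varphi_a\|_{L^2(r_a)}\le c|v|^\gamma(1+|v|)^c. \tag{A.1}$$

Since $r_a'=-\varphi_ar_a$ and $E\varphi_a(s_a)=0$, Fubini's theorem gives

$$E\varphi_a(s_a+v)=\int_0^vE[\varphi_a(s_a+w)\varphi_a(s_a)]\,dw=\kappa_av+O(|v|^{1+\gamma}(1+|v|)^c). \tag{A.2}$$

The variable $u_a=(\Delta s)_a$ is independent of $s_a$, and

$$\rho=-\log\det(I+\Delta)+\sum_a\int_0^{u_a}\{\varphi_a(s_a+v)-\varphi_a(s_a)\}\,dv.$$

The first term is $\frac12\operatorname{tr}\Delta^2+O(|\Delta|^3)$. Conditioning on $u_a$ and using (A.2), the $a$th integral has mean $\frac12\kappa_a\sum_b\Delta_{ab}^2+O(|\Delta|^{2+\gamma})$. By (A.1) and Minkowski's inequality, its second moment is $O(|\Delta|^{2+2\gamma})$. This proves (3.2).

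With $\chi_a(u)=u\varphi_a(u)-1$, we have

$$l(e^\lambda,u)=\sum_a\int_0^{\lambda_{aa}}\chi_a(e^vu_a)\,dv.$$

In the range of (3.3), $|e^vu_a-s_a(t)|<t^{-1/3}$ for large $t$. Hence (3.3) holds with

$$b_t=\sum_a\sup_{|v|<t^{-1/3}}|\chi_a(s_a(t)+v)-\chi_a(s_a(t))|.$$

By (2.1) and the Cauchy–Schwarz inequality, $Eb_t=O(t^{-\gamma/3})$. Thus $\sum t^{-1+\gamma/4}b_t$ has finite mean.

## APPENDIX B
## PROOF OF LEMMA 4

The pilot uses cumulant matrices, in the spirit of [8]. The score estimate is a regularized kernel estimate, as in [5]. We condition on $A$ and put $\tau=2^k$.

*Pilot.* Let $c_{j,a}$ be the $j$th cumulant of $s_a$, and put $g_{m,a}(v)=\sum_{j=3}^mc_{j,a}v^{j-2}$. Let $\Sigma=AA^T$ be the covariance of $x$. Let $Q_m$ have entries

$$(Q_m)_{bc}=\sum_{j=3}^m\operatorname{cum}(x_b,x_c,x_1,\dots,x_1),$$

with $j-2$ copies of $x_1$ in the $j$th term. Then $Q_m=A\operatorname{diag}(g_{m,a}(A_{1a}))A^T$. The rows of $A^{-1}$ therefore solve $wQ_m=\theta w\Sigma$, with eigenvalues $g_{m,a}(A_{1a})$.

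A non-Gaussian source has a nonzero cumulant of some order at least 3. For large $m$, all but at most one of the polynomials $g_{m,a}$ are thus nonconstant. Since $A$ has a density, there is almost surely a least $m_0$ for which the eigenvalues are distinct. Also, the first column of $A^{-1}$ almost surely has no zero entry.

Using sample cumulants, take the least $m$ with $3\le m\le k$ whose eigenvalues are separated by at least $1/k$. Let the rows of $\bar W_k$ be the eigenvectors, ordered by eigenvalue, with unit sample output variance and nonnegative first entry. Use $I$ if this is impossible.

By the law of the iterated logarithm, sample cumulants up to order $m_0$ have errors $O(k\tau^{-1/2})$. Hence $m=m_0$ eventually. Simple eigenvectors depend smoothly on the matrices, so $\bar W_kA=\Pi+O(k\tau^{-1/2})$. Relabel the sources so that $\Pi=I$.

*Score.* Drop the index $a$, and put $h=e^{-k^{2/3}}$ and $\delta=e^{-k^{1/3}}$. Let $\hat r$ be the kernel density estimate from the corresponding component of $\bar W_kx(u)$, $u\le\tau$. Use bandwidth $h$ and a smooth probability kernel supported in $[-1,1]$. Define

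$$\hat\varphi=-\frac{\hat r'}{\hat r+\delta},\qquad \hat\kappa=-\int\hat\varphi\,\hat r'.$$

The function $\hat\varphi$ and its first two derivatives are bounded by a constant times a fixed power of $1/(h\delta)$. This is $e^{O(k^{2/3})}$.

Since $r(u)\le\int_{|v|\ge|u|}|\varphi|r$, both $r$ and $r'=-\varphi r$ are bounded and decay faster than any power. With (A.1), this gives, for $|v|\le1$,

$$\|r(\cdot+v)-r\|_1+\|r'(\cdot+v)-r'\|_1=O(|v|^\gamma).$$

The empirical distribution function of the true source has expected $L^1$ error $O(\tau^{-1/2})$. By the Borel–Cantelli lemma over $k$ and the pilot bound, that of the pilot output has $L^1$ error $O(\tau^{-1/3})$ almost surely. Therefore $\hat r$ and $\hat r'$ differ from the kernel-smoothed $r$ and $r'$ by $O(h^{-3}\tau^{-1/3})$, both uniformly and in $L^1$. It follows that $\hat r'$ stays bounded and

$$\|\hat r-r\|_1+\|\hat r'-r'\|_1=O(h^\gamma).$$

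Put $\varphi^\delta=-r'/(r+\delta)$. The difference $|\hat\varphi-\varphi^\delta|$ is $O(\delta^{-1})$, and is also $O(\delta^{-2})(|\hat r-r|+|\hat r'-r'|)$. Hence

$$\|\hat\varphi-\varphi^\delta\|_{L^2(r)}^2+\Big|\hat\kappa+\int\varphi^\delta r'\Big|=O(\delta^{-3}h^\gamma).$$

Finally, both $\|\varphi^\delta-\varphi\|_{L^2(r)}^2$ and $|\kappa+\int\varphi^\delta r'|$ are at most

$$\int\varphi^2\frac{r\delta}{r+\delta}\le\sqrt\delta\int\varphi^2\sqrt r=O(\sqrt\delta).$$

Both $\delta^{-3}h^\gamma$ and $\sqrt\delta$ decrease faster than any power of $1/k$. This proves the lemma.
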